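\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{a4}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ptwo}{\mathcal{P}_2(\RR^n)}
\newcommand{\Pac}{\mathcal{P}_2^{\mathrm{ac}}(\RR^n)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{Convexity of classes of sheared distributions in linearized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized optimal transport represents a probability measure on $\RR^n$ by the optimal map that reaches it from a fixed reference. If the deformations that generate a class from a template form a convex set and satisfy a compatibility condition, the class becomes convex in this representation. We ask whether a class of sheared or affinely deformed distributions can become convex for any other reason, and show that it cannot. A segment between two embedded affine images of a template either comes from a compatible affine map or contains at most $2n$ such images, and the number $2n$ is optimal. Only absolute continuity and finite second moments are assumed. We deduce that for $n\ge2$ the class of all shears becomes convex exactly when the reference is a shifted and scaled copy of the template, or the template is elliptical and the reference is an affine image of it. We also show that the geodesically convex location-scatter families are exactly the elliptical ones.
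\end{abstract}

\section{Introduction}

We study classes of probability measures on $\RR^n$ of the form $\HH\star\mu=\{h_\sharp\mu : h\in\HH\}$, where $\mu$ is a template and $\HH$ is a set of deformations. The goal is to decide when an optimal transport embedding turns such a class into a convex set.

Classes of this kind model images and point sets that show one shape in varying position, size and proportions \cite{park18,aldroubi21,shifat24}. Their convexity matters for supervised learning, because two disjoint compact convex subsets of a Hilbert space can always be told apart by a linear classifier.

The embedding in question is linearized optimal transport (LOT) \cite{wang13,merigot20}. One fixes a reference $\sigma$ and sends a measure $\nu$ to the optimal map from $\sigma$ to $\nu$,
\[
F_\sigma(\nu)=T_\sigma^\nu\in L^2(\RR^n,\sigma).
\]
Convexity of $F_\sigma(\HH\star\mu)$ is usually derived from the compatibility condition $F_\sigma(h_\sharp\mu)=h\circ F_\sigma(\mu)$. If $\HH$ is convex and its elements are compatible, then the embedded class is convex \cite{aldroubi21,moosmueller23}. On the line every increasing map is compatible \cite{park18}. For $n\ge 2$, only shifts and scalings are compatible with all templates \cite{aldroubi21}.

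Khurana, Kannan, Cloninger and Moosm\"uller \cite{kkcm} extended this theory to shears, that is, to affine maps with symmetric positive definite linear part. They showed that a shear is compatible only if its axes are aligned with those of the Jacobian of $T_\sigma^\mu$. A class that contains shears along all axes is therefore rarely covered by the compatibility condition. Such a class may nevertheless be convex. This happens whenever $\sigma$ and $\mu$ are Gaussian, and a lemma in \cite[Appendix B]{kkcm} asserts it for all absolutely continuous $\sigma$ and $\mu$. This raises a question that seems not to have been studied: which references make a sheared class convex, and is compatibility needed for that?

The same classes occur in statistics as location-scatter families. Their closure under Wasserstein barycenters is stated in \cite{alvarez18} without assuming that the template is elliptical. Aldrigo \cite{aldrigo26} recently showed by an example in the plane that even geodesic convexity can fail.

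We give three answers. First, a segment between two embedded affine images of $\mu$ contains at most $2n$ such images, unless a compatible affine map relates its endpoints. The bound is sharp in every dimension. It implies a converse to the convexity results of \cite{aldroubi21,moosmueller23} for all affine families (Section~\ref{sec:affine}). Second, we determine the references that make a sheared class convex. Unless the template is elliptical, the only one is the template itself, up to shift and scaling. In particular, the lemma of \cite{kkcm} just mentioned does not hold (Section~\ref{sec:references}). Third, we show that additional references do not restore convexity, and that the failure found in \cite{aldrigo26} occurs for every non-elliptical template (Section~\ref{sec:multiple}). References and templates are absolutely continuous throughout, and no regularity of their densities is required. The longer proofs are in the appendix.

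\section{Background from optimal transport}

Let $\Ptwo$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$, and let $\Pac$ consist of its absolutely continuous elements. A measure $\nu\in\Pac$ has a density $f_\nu$ and an invertible covariance matrix $\Sigma_\nu$. We write $S_\sharp\nu$ for the pushforward of $\nu$ under a map $S$, and $J_S$ for the Jacobian of $S$.

We rely on the following facts, for which see also \cite[Theorems 2.12 and 4.8]{villani03} and \cite[Lemma 5.5.3]{ags}.

\begin{theorem}[Brenier \cite{brenier91}, McCann \cite{mccann97}]\label{thm:brenier}
Let $\sigma\in\Pac$ and $\nu\in\Ptwo$.
\begin{enumerate}
\item Up to $\sigma$-null sets, exactly one gradient $T=\nabla\varphi$ of a convex function satisfies $T_\sharp\sigma=\nu$. It is the optimal map $T_\sigma^\nu$.
\item At $\sigma$-almost every point, $T$ has a symmetric positive semidefinite Jacobian $J_T$, the Alexandrov Hessian of $\varphi$. The measure $\nu$ is absolutely continuous if and only if $\det J_T>0$ holds $\sigma$-a.e.
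\item If $\nu$ is absolutely continuous, then $\sigma$-a.e.\ we have $\nabla\varphi^*\circ T=\id$, where $\varphi^*$ is the Legendre transform, and
\begin{equation}\label{eq:MA}
f_\sigma=(f_\nu\circ T)\,\det J_T .
\end{equation}
\end{enumerate}
\end{theorem}

If two optimal maps satisfy $T'=L\circ T$ $\sigma$-a.e.\ with $L$ affine, then $J_{T'}=J_LJ_T$ $\sigma$-a.e. This follows by differentiating at density points of the set where the maps agree.

\subsection{Linear optimal transport and affine classes}

The embedding $F_\sigma:\Ptwo\to L^2(\RR^n,\sigma)$ is injective. It is also continuous, since $W_2$-convergence of the targets gives convergence of the maps in measure \cite[Corollary 5.23]{villani09} and convergence of their norms. Its range is convex. Indeed, given $\nu_0,\nu_1$ and $0\le t\le 1$, put
\begin{equation}\label{eq:segment}
T_t=(1-t)F_\sigma(\nu_0)+tF_\sigma(\nu_1),\qquad \nu_t=(T_t)_\sharp\sigma .
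\end{equation}
Then $T_t$ is the gradient of a convex function, so $F_\sigma(\nu_t)=T_t$. The curve $(\nu_t)$ is called a generalized geodesic \cite{ags}, and it is the $W_2$-geodesic when $\sigma=\nu_0$. If $\nu_0$ and $\nu_1$ are absolutely continuous, so is every $\nu_t$, by part 2 of Theorem~\ref{thm:brenier}.

Let $\Sym$ be the space of symmetric $n\times n$ matrices and $\Sym_+$ the cone of positive definite ones. We write $\Aff$ for the group of invertible affine maps of $\RR^n$, and
\[
\Sh=\{x\mapsto Ax+b : A\in\Sym_+,\ b\in\RR^n\}
\]
for the set of \emph{shears}. A \emph{homothety} is a map $x\mapsto cx+b$ with $c>0$.

\begin{definition}[\cite{aldroubi21,moosmueller23,kkcm}]
A map $h$ is \emph{compatible} with $(\sigma,\mu)$ if $F_\sigma(h_\sharp\mu)=h\circ F_\sigma(\mu)$.
\end{definition}

Shears act on a covariance matrix $\Sigma\in\Sym_+$ through
\begin{equation}\label{eq:Gamma}
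\Gamma_\Sigma(A)=A\Sigma A,\qquad
\Gamma_\Sigma^{-1}(C)=\Sigma^{-1/2}\big(\Sigma^{1/2}C\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2}.
\end{equation}
The map $\Gamma_\Sigma$ is a real-analytic diffeomorphism of $\Sym_+$. It extends to a homeomorphism of the closed cone, which sends $vv^\top$ to $(v^\top\Sigma v)\,vv^\top$.

A measure $\mu\in\Pac$ is \emph{elliptical} if some element of $\Aff\star\mu$ is invariant under all orthogonal maps. In that case the elements of $\Aff\star\mu$ are determined by their means and covariances. By \eqref{eq:Gamma}, each of them is then a shear of every other. Hence $\Sh\star\mu=\Aff\star\mu$, and the optimal maps within this class are shears, as is well known \cite{gelbrich90}.

\section{Convexity for affine transformations}\label{sec:affine}

This section describes all convex subsets of $F_\sigma(\Aff\star\mu)$. Since a convex set is made of segments, we begin with a single segment.

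\begin{definition}
Fix a reference $\sigma$. Two measures $\nu_0,\nu_1\in\Pac$ are \emph{linked} if $F_\sigma(\nu_1)=L\circ F_\sigma(\nu_0)$ for some $L\in\Aff$.
\end{definition}

Equivalently, $\nu_1=L_\sharp\nu_0$ for some $L\in\Aff$ that is compatible with $(\sigma,\nu_0)$. Being linked is an equivalence relation.

\begin{theorem}[Segments in an affine class]\label{thm:segment}
Let $\sigma,\mu\in\Pac$, let $\nu_0,\nu_1\in\Aff\star\mu$, and define $\nu_t$ by \eqref{eq:segment}.
\begin{enumerate}
\item If $\nu_0$ and $\nu_1$ are linked, then $\nu_t\in\Aff\star\mu$ for all $t\in[0,1]$.
\item If they are not linked, then $\nu_t\in\Aff\star\mu$ for at most $2n$ values of $t\in[0,1]$, the endpoints included.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:segment}.
\end{proof}

The proof follows the affine invariant
\begin{equation}\label{eq:negentropy}
\int f_\nu\log f_\nu\,dx+\tfrac12\log\det\Sigma_\nu
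\end{equation}
along the segment, in a form that still makes sense when the entropy is infinite. As in McCann's proof of displacement convexity \cite{mccann97}, the first term is, up to a constant, an average of $-\log\det J_{T_t}$. The polynomials $t\mapsto\det J_{T_t}(x)$ have only real roots. In contrast, $t\mapsto\det\Sigma_{\nu_t}$ has a non-real root unless the endpoints are linked. The two terms therefore cannot cancel, and the classical positivity argument behind Gaussian quadrature limits how often their sum repeats a value. A related fact in convex geometry is that the isotropic constant of a body, which corresponds to \eqref{eq:negentropy}, stays constant under a movement of parallel chords only if the movement is affine \cite{ccg99}.

\begin{example}[The bound is sharp]\label{ex:sharp}
For every $n$ there are $\sigma,\mu,\nu_0,\nu_1$ for which the second case of Theorem~\ref{thm:segment} occurs with exactly $2n$ values of $t$. For $n=1$, take a measure without a center of symmetry and its mirror image. For $n\ge2$, each of $\sigma$ and $\mu$ can be taken uniform on two disjoint balls. The construction is in Appendix~\ref{app:sharp}.
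\end{example}

Theorem~\ref{thm:segment} shows that compatibility is necessary for convexity as well as sufficient.

\begin{corollary}[Conditions on transformations]\label{cor:converse}
Let $\sigma,\mu\in\Pac$ and let $\HH\subseteq\Aff$ contain the identity.
\begin{enumerate}
\item $F_\sigma(\HH\star\mu)$ is convex if and only if $\HH\star\mu=\mathcal L\star\mu$ for a convex set $\mathcal L\subseteq\Aff$ of maps compatible with $(\sigma,\mu)$.
\item Suppose that $\HH$ is connected and that only finitely many affine maps preserve $\mu$. Then $F_\sigma(\HH\star\mu)$ is convex if and only if $\HH$ is convex and all its elements are compatible with $(\sigma,\mu)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $T=F_\sigma(\mu)$. The map $L\mapsto L\circ T$ is linear on the space of all affine maps, which proves both ``if'' statements. It is also injective, because $\mu$ is not concentrated on a hyperplane.

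Let $F_\sigma(\HH\star\mu)$ be convex. By Theorem~\ref{thm:segment}, each $h\in\HH$ satisfies $F_\sigma(h_\sharp\mu)=L_h\circ T$ for a unique $L_h\in\Aff$. Then $(L_h)_\sharp\mu=h_\sharp\mu$, so $L_h$ is compatible. The set $\mathcal L=\{L_h:h\in\HH\}$ is the preimage of a convex set under $L\mapsto L\circ T$. This proves part 1.

Since $F_\sigma$ is continuous, so is $h\mapsto h^{-1}\circ L_h$. The values of this map preserve $\mu$, and its value at $h=\id$ is $\id$. Under the assumptions of part 2 it is constant, so $L_h=h$ and $\HH=\mathcal L$.
\end{proof}

In the plane, the finiteness assumption holds for every non-elliptical template, since an infinite closed subgroup of $O(2)$ contains all rotations. It cannot be omitted.

\begin{example}[Gaussians]
Let $\mu=\mathcal N(0,I)$ and $\sigma=\mathcal N(0,C^2)$, where $C\in\Sym_+$ is not a multiple of $I$. Then $F_\sigma(\Sh\star\mu)=\Sh$ is convex. However, $T_\sigma^\mu(x)=C^{-1}x$, so the shear $Ax+b$ is compatible only if $AC=CA$. The set $\mathcal L$ of Corollary~\ref{cor:converse} consists of the maps $MCx+b$ with $M\in\Sym_+$. These generate the same class as $\Sh$, although most of them are not shears.
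\end{example}

\section{References for classification of sheared distributions}\label{sec:references}

We now fix a template and a family of shears, and look for the references that make the class convex. Two kinds of references are evident candidates.

\begin{definition}
A reference $\sigma$ is \emph{adapted} to $\mu$ if it is the image of $\mu$ under a homothety, or if $\mu$ is elliptical and $\sigma\in\Aff\star\mu$.
\end{definition}

If $\sigma$ is adapted to $\mu$, then
\begin{equation}\label{eq:adapted}
\Sh\star\mu=\Sh\star\sigma\qquad\text{and}\qquad F_\sigma(\Sh\star\mu)=\Sh .
\end{equation}
To treat bounded families of shears, we call a measure \emph{connected} if it gives full mass to a connected open subset of its support. Gaussians and uniform measures on bounded domains are examples. Null sets in $\Sym$ refer to Lebesgue measure on $\Sym$.

\begin{theorem}[Conditions on the reference]\label{thm:reference}
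Let $n\ge2$, $\sigma,\mu\in\Pac$ and $\HH\subseteq\Sh$. Let $U\subseteq\Sym_+$ be the set of linear parts of the elements of $\HH$. Assume that
\begin{itemize}
\item[(A)] $U=\Sym_+$, or
\item[(B)] $U$ is not a null set, and at least one of $\sigma,\mu$ is connected.
\end{itemize}
Then the following statements are equivalent.
\begin{enumerate}
\item The reference $\sigma$ is adapted to $\mu$.
\item For every $\nu\in\Pac$ outside $\Aff\star\mu$, some hyperplane strictly separates $F_\sigma(\nu)$ from $F_\sigma(\HH\star\mu)$.
\item Any two elements of $\HH\star\mu$ are linked.
\end{enumerate}
They hold whenever $F_\sigma(\HH\star\mu)$ is convex. In particular, $F_\sigma(\Sh\star\mu)$ is convex if and only if $\sigma$ is adapted to $\mu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reference}.
\end{proof}

Assumption (B) allows $\HH$ to be an arbitrarily small neighborhood of the identity in $\Sh$. For binary classification, the theorem says that one reference cannot make the classes of two different shapes convex.

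\begin{corollary}
Suppose that the assumptions of Theorem~\ref{thm:reference} hold for two templates $\mu_1,\mu_2$. If $F_\sigma(\HH\star\mu_1)$ and $F_\sigma(\HH\star\mu_2)$ are both convex, then $\Sh\star\mu_1=\Sh\star\mu_2$.
\end{corollary}
\begin{proof}
By \eqref{eq:adapted}, both sets equal $\Sh\star\sigma$.
\end{proof}

When all affine deformations are allowed, even the template fails as a reference unless it is elliptical.

\begin{corollary}
Let $n\ge2$ and $\sigma,\mu\in\Pac$. Then $F_\sigma(\Aff\star\mu)$ is convex if and only if $\mu$ is elliptical and $\sigma\in\Aff\star\mu$.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:adapted}. If the set is convex, then all elements of $\Aff\star\mu$ are linked by Theorem~\ref{thm:segment}. Theorem~\ref{thm:reference} with $\HH=\Sh$ shows that $\sigma$ is adapted to each of them. They are not all homothetic to $\sigma$, because their covariances fill $\Sym_+$. So $\mu$ is elliptical and $\sigma\in\Aff\star\mu$.
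\end{proof}

\begin{example}[Gaussian reference]\label{ex:gaussianref}
Let $n\ge 2$ and let $\sigma$ be Gaussian. Let $\HH$ be one of the bounded families of \cite[Section 4]{kkcm}, in which the eigenvalues of $A$ range over a nonempty open interval and $b$ ranges over a ball. Then (B) holds, so $F_\sigma(\HH\star\mu)$ fails to be convex for every non-Gaussian $\mu\in\Pac$.
\end{example}

\begin{remark}
The last lemma of \cite[Appendix B]{kkcm} states that $F_\sigma(\HH\star\mu)$ is convex whenever $\HH$ is a convex set of gradients of convex functions. Example~\ref{ex:gaussianref} contradicts it. The argument given there treats $h_\sharp\mu$ as linear in $h$. Two given classes may still be linearly separable without being convex, and we make no claim about the separation theorem of \cite{kkcm} whose proof uses this lemma.
\end{remark}

\begin{remark}
Connectedness cannot be dropped from (B). Let $\sigma$ be uniform on the unit balls centered at $\pm2e_1$, and let $\mu$ be uniform on those centered at $\pm3e_1$. Then $\sigma$ is not adapted to $\mu$. The map $P(x)=x+\operatorname{sign}(x_1)e_1$ pushes $\sigma$ to $\mu$. For $A\in\Sym_+$ near $I$, the map $AP$ agrees on the support of $\sigma$ with the gradient of $\frac12\langle Ax,x\rangle+|\langle Ae_1,x\rangle|$. Thus all shears with linear part near $I$ are compatible.
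\end{remark}

\section{Multiple references and geodesic convexity}\label{sec:multiple}

We consider two ways of using more than one reference.

\medskip
\noindent{\bf Several fixed references:} Following \cite[Section 5]{kkcm}, one can represent $\nu$ by the tuple $\mathbf F(\nu)=(F_{\sigma_1}(\nu),\dots,F_{\sigma_N}(\nu))$. For the class of all shears, this gives a convex set only when the extra references are redundant.

\begin{corollary}
Let $n\ge2$ and $\mu,\sigma_1,\dots,\sigma_N\in\Pac$. Then $\mathbf F(\Sh\star\mu)$ is convex if and only if $\sigma_1$ is adapted to $\mu$ and every $\sigma_j$ is homothetic to $\sigma_1$.
\end{corollary}
\begin{proof}
If $\sigma_j=a_\sharp\sigma_1$ for a homothety $a$, then $F_{\sigma_j}(\nu)=F_{\sigma_1}(\nu)\circ a^{-1}$. This proves sufficiency. It also lets us center the references in the proof of necessity.

Suppose that $\mathbf F(\Sh\star\mu)$ is convex. Its projections are convex, so each $\sigma_j$ is adapted to $\mu$. We are done unless $\mu$ is elliptical. In that case it is enough to show that the covariances $\Sigma_j$ of the $\sigma_j$ are proportional.

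On centered members of the class, $F_{\sigma_j}\circ F_{\sigma_1}^{-1}$ is the map $\Psi=\Gamma_{\Sigma_j}^{-1}\circ\Gamma_{\Sigma_1}$ of $\Sym_+$. It is positively homogeneous and its graph is convex, so it extends to a linear map of $\Sym$. By \eqref{eq:Gamma}, each $vv^\top\neq0$ is an eigenvector of $\Psi$ with eigenvalue $(v^\top\Sigma_1v/v^\top\Sigma_jv)^{1/2}$. This continuous function on the unit sphere takes finitely many values, so it is constant.
\end{proof}

\noindent{\bf References inside the class:} If each segment uses one of its own endpoints as the reference, convexity becomes geodesic convexity in $(\Ptwo,W_2)$. The class $\Sh\star\mu$ is the location-scatter family generated by $\mu$.

\begin{theorem}[Location-scatter families]\label{thm:geodesic}
Let $n\ge2$, let $\mu\in\Pac$ be non-elliptical, and let $h_0$ be a shear that is not a homothety. For almost every $A\in\Sym_+$ and every shear $h$ with linear part $A$, the $W_2$-geodesic from $(h_0)_\sharp\mu$ to $h_\sharp\mu$ contains at most $2n$ affine images of $\mu$.

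Consequently, for $n\ge2$ and $\mu\in\Pac$, each of $\Sh\star\mu$ and $\Aff\star\mu$ is geodesically convex if and only if $\mu$ is elliptical.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reference}.
\end{proof}

The points of a geodesic are the weighted barycenters of its endpoints. Hence, for $n\ge2$, no location-scatter family with a non-elliptical, absolutely continuous generator is closed under barycenters.

\appendix

\section{Proof of the Segment Theorem}\label{app:segment}

We need three lemmas. The first is standard. It lets us subtract two entropies without knowing that either is finite.

\begin{lemma}\label{lem:samelaw}
Let $\xi,\xi'$ be real random variables with the same law. If $\xi-\xi'$ is bounded above, then it is integrable and has mean zero.
\end{lemma}
\begin{proof}
Let $\tau_k(r)=\max(-k,\min(r,k))$. The variable $\tau_k(\xi)-\tau_k(\xi')$ is bounded and has mean zero. As $k\to\infty$, its positive and negative parts increase to those of $\xi-\xi'$. The latter therefore have the same mean, which is finite by assumption.
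\end{proof}

The second lemma detects a linear relation from the roots of a Gram determinant.

\begin{lemma}\label{lem:gram}
Let $x_1,\dots,x_n,v_1,\dots,v_n$ be vectors in a real Hilbert space, with $x_1,\dots,x_n$ linearly independent. Let $D(a,b)$ be the Gram determinant of the vectors $ax_i+bv_i$. If
\[
D(1,s)=D(1,0)\prod_{j=1}^n(1+sz_j)^2
\]
with real numbers $z_j$, then every $v_i$ lies in the span of $x_1,\dots,x_n$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being empty. Since $D$ is homogeneous of degree $2n$, we have $D(a,b)=D(1,0)\prod_j(a+bz_j)^2$. Thus $D(-z_1,1)=0$, and the vectors $v_i-z_1x_i$ are linearly dependent. Applying one invertible matrix to both families multiplies $D$ by a positive constant and preserves both spans. So we may assume that $v_1=z_1x_1$.

For $i\ge2$, let $x_i',v_i'$ be the orthogonal projections of $x_i,v_i$ onto $x_1^\perp$, and let $D'(a,b)$ be the Gram determinant of the vectors $ax_i'+bv_i'$. The $x_i'$ are linearly independent, and
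\[
D(a,b)=(a+bz_1)^2\,\|x_1\|^2\,D'(a,b).
\]
Hence $D'(1,s)=D'(1,0)\prod_{j\ge2}(1+sz_j)^2$. By induction, each $v_i'$ lies in the span of $x_2',\dots,x_n'$, and the claim follows.
\end{proof}

The third lemma is the source of the number $2n$.

\begin{lemma}\label{lem:quadrature}
Let $m$ be a positive measure on $[-1,1]$ of total mass $n$. Let $z_1,\dots,z_n\in\mathbb C$ satisfy $1+sz_j\ne0$ for all $s\in(-1,1)$, and put
\begin{equation}\label{eq:Phi}
\Phi(s)=\sum_{j=1}^n\log|1+sz_j|-\int\log(1+sz)\,dm(z).
\end{equation}
If $\Phi'$ has $2n$ distinct zeros in $(-1,1)$, then all $z_j$ are real.
\end{lemma}
\begin{proof}
Let $s_1,\dots,s_{2n}$ be such zeros. The signed measure
\[
\eta=\frac12\sum_{j=1}^n(\delta_{z_j}+\delta_{\bar z_j})-m
\]
on $\mathbb C$ has total mass zero, and $\Phi'(s)=\int z/(1+sz)\,d\eta(z)$. So $\eta$ annihilates the constant $1$ and the $2n$ functions $z/(1+s_iz)$. These $2n+1$ functions are linearly independent, because the nonconstant ones have distinct poles on the Riemann sphere.

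Put $w(z)=\prod_{i=1}^{2n}(1+s_iz)$. This real polynomial is positive on $[-1,1]$ and nonzero at each $z_j$. All of the $2n+1$ functions have the form $p/w$ with $\deg p\le2n$. Counting dimensions gives
\begin{equation}\label{eq:annihilate}
\int\frac pw\,d\eta=0\qquad\text{for every complex polynomial $p$ with $\deg p\le2n$.}
\end{equation}

Choose $\omega_j\in\mathbb C$ with $\omega_j^2=w(z_j)$. The conditions $\operatorname{Re}\big(q(z_j)/\omega_j\big)=0$, $j=1,\dots,n$, are $n$ real linear equations on the real polynomials $q$ of degree at most $n$. They have a solution $q\ne0$. At both $z_j$ and $\bar z_j$, the function $q^2/w$ then takes the value $-|q(z_j)|^2/|w(z_j)|$. With $p=q^2$, equation \eqref{eq:annihilate} becomes
\[
\sum_{j=1}^n\frac{|q(z_j)|^2}{|w(z_j)|}+\int\frac{q^2}{w}\,dm=0 .
\]
All terms are nonnegative, so they vanish. Hence $\eta$ is concentrated on the zeros of $q$, of which there are at most $n$. Taking for $p$ the Lagrange polynomials of these points in \eqref{eq:annihilate} shows that $\eta=0$. Since $m$ has no mass off the real axis, every $z_j$ is real.
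\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
If $T_1=L\circ T_0$, then $\nu_t$ is the image of $\nu_0$ under $(1-t)\id+tL$. This affine map is invertible because $\nu_t$ is absolutely continuous. Part 1 follows.

For part 2 we use the parameter $s=2t-1\in[-1,1]$. Write
\[
X=\tfrac12(T_0+T_1),\qquad V=\tfrac12(T_1-T_0),\qquad X_s=X+sV .
\]
Let $E$ be the set of $s\in[-1,1]$ with $(X_s)_\sharp\sigma\in\Aff\star\mu$. We assume that $E$ has at least $2n+1$ elements, and show that $\nu_0$ and $\nu_1$ are linked.

\medskip
\noindent{\bf Step 1: The two determinants.} By Theorem~\ref{thm:brenier}, the matrices $J_X\pm J_V$ are symmetric positive definite $\sigma$-a.e. The ordered eigenvalues $\beta_1(x),\dots,\beta_n(x)$ of $J_X^{-1/2}J_VJ_X^{-1/2}$ therefore lie in $(-1,1)$, and
\begin{equation}\label{eq:jac}
\det J_{X_s}=\det J_X\prod_{i=1}^n(1+s\beta_i).
\end{equation}
Let $m=\sum_i(\beta_i)_\sharp\sigma$. This is a measure of mass $n$ on $[-1,1]$.

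For $s\in\RR$, let $\Sigma_s$ be the covariance of $(X_s)_\sharp\sigma$. Then $\det\Sigma_s$ is the Gram determinant in $L^2(\sigma)$ of the centered components of $X+sV$. It is a polynomial in $s$ of degree at most $2n$ and is nonnegative on $\RR$. It is positive on $[-1,1]$, where the measures are absolutely continuous. Its real roots have even multiplicity and its other roots come in conjugate pairs. Hence
\begin{equation}\label{eq:cov}
\det\Sigma_s=\det\Sigma_0\prod_{j=1}^n|1+sz_j|^2\qquad(s\in\RR)
\end{equation}
for some $z_1,\dots,z_n\in\mathbb C$, which may be zero, and no factor vanishes on $[-1,1]$.

Define $\Phi$ by \eqref{eq:Phi} with these $m$ and $z_j$. It is smooth on $(-1,1)$. Monotone convergence, applied separately on $\{z<0\}$ and $\{z\ge0\}$, shows that it is continuous as a map from $[-1,1]$ to $(-\infty,+\infty]$.

\medskip
\noindent{\bf Step 2: $\Phi$ is finite and constant on $E$.} Put
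\[
\psi_s(x)=\sum_{i=1}^n\log(1+s\beta_i(x))-\sum_{j=1}^n\log|1+sz_j| ,
\]
so that $\Phi(s)=-\int\psi_s\,d\sigma$. The function $\psi_s$ is bounded above for each $s\in[-1,1]$, and it is bounded if $|s|<1$.

For $s\in E$, choose $h_s\in\Aff$ with $(X_s)_\sharp\sigma=(h_s)_\sharp\mu$, and let $A_s$ be its linear part. Under $\sigma$, the random vector $Y_s=h_s^{-1}\circ X_s$ has law $\mu$. Equation \eqref{eq:MA} and the transformation rule for covariances give
\[
f_\sigma=\frac{f_\mu(Y_s)}{|\det A_s|}\det J_{X_s}\quad\sigma\text{-a.e.},
\qquad \det\Sigma_s=(\det A_s)^2\det\Sigma_\mu .
\]
Inserting \eqref{eq:jac} and \eqref{eq:cov}, we obtain
\[
\log f_\mu(Y_s)+\psi_s=\log\frac{f_\sigma}{\det J_X}+\frac12\log\frac{\det\Sigma_0}{\det\Sigma_\mu}\qquad\sigma\text{-a.e.}
\]
All terms are finite $\sigma$-a.e., and the right-hand side does not depend on $s$.

Since $E$ has at least three elements, we can fix $s'\in E\cap(-1,1)$. For every $s\in E$,
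\[
\log f_\mu(Y_{s'})-\log f_\mu(Y_s)=\psi_s-\psi_{s'}\qquad\sigma\text{-a.e.}
\]
The two variables on the left have the same law, and the right-hand side is bounded above. Lemma~\ref{lem:samelaw} gives $\Phi(s)=\Phi(s')$.

\medskip
\noindent{\bf Step 3: The affine relation.} By Rolle's theorem, $\Phi'$ has $2n$ distinct zeros in $(-1,1)$. All $z_j$ are then real by Lemma~\ref{lem:quadrature}. By Lemma~\ref{lem:gram} and \eqref{eq:cov}, the centered components of $V$ are linear combinations of those of $X$. Thus $T_0=L_0\circ X$ and $T_1=L_1\circ X$ with affine maps $L_0,L_1$. Both are invertible, because $\nu_0$ and $\nu_1$ are absolutely continuous. So $T_1=L_1\circ L_0^{-1}\circ T_0$, as required.
\end{proof}

\section{Proofs of the Results on References}\label{app:reference}

Throughout this section $n\ge2$, and matrices are identified with linear maps. We first determine when two linear images of a template have many shears in common.

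\begin{lemma}\label{lem:elliptical}
Let $\mu\in\Pac$ be centered and let $B$ be an invertible matrix. Suppose that the set
\[
U=\{A\in\Sym_+ : A_\sharp\mu=(MB)_\sharp\mu\text{ for some }M\in\Sym_+\}
\]
is not null. Then $\mu$ is elliptical, or $B_\sharp\mu=(cI)_\sharp\mu$ for some $c>0$.
\end{lemma}
\begin{proof}
Put $\Sigma=\Sigma_\mu$ and $M(A)=\Gamma_{B\Sigma B^\top}^{-1}(\Gamma_\Sigma(A))$. Comparing covariances shows that the matrix $M$ in the definition of $U$ must be $M(A)$. Therefore $A\in U$ if and only if $A^{-1}M(A)B$ belongs to the group $G$ of linear maps that preserve $\mu$.

The group $G$ is closed and preserves $\Sigma$, so it is compact. Every compact group of real matrices is the zero set of a real polynomial $p$ in the entries \cite[Chapter 3, \S4]{ov90}. The real-analytic function $A\mapsto p(A^{-1}M(A)B)$ vanishes on a non-null subset of the connected open set $\Sym_+$. It thus vanishes identically, and
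\begin{equation}\label{eq:allA}
A_\sharp\mu=M(A)_\sharp(B_\sharp\mu)
\end{equation}
for all $A\in\Sym_+$. By continuity, \eqref{eq:allA} holds for all positive semidefinite $A$.

Choose $C\in\Sym_+$ with $M(C)=I$. Then $B_\sharp\mu=C_\sharp\mu$. If $C$ is a multiple of $I$ we are done, so assume that it is not. Let $Y$ have law $\mu$. For $v\ne0$, let $\kappa(v)$ be the law of the standardized projection $\langle v,Y\rangle/(v^\top\Sigma v)^{1/2}$. The map $\kappa$ is weakly continuous and does not change under positive rescaling of $v$.

By \eqref{eq:Gamma}, $M(vv^\top)$ is a positive multiple of $vv^\top$. So \eqref{eq:allA} with $A=vv^\top$ says that $\langle v,Y\rangle$ has the law of a positive multiple of $\langle v,CY\rangle=\langle Cv,Y\rangle$. In other words,
\[
\kappa(v)=\kappa(Cv)\qquad\text{for all }v\ne0 .
\]
Let $E_+$ and $E_-$ be the eigenspaces of the largest and smallest eigenvalues of $C$. Suppose that the components $v_\pm$ of $v$ in $E_\pm$ are both nonzero. The direction of $C^kv$ tends to that of $v_\pm$ as $k\to\pm\infty$, so
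\[
\kappa(v)=\kappa(v_+)=\kappa(v_-).
\]
The components $v_+$ and $v_-$ can be chosen independently. Hence $\kappa$ is constant on the dense set of such $v$, and then on $\RR^n\setminus\{0\}$. All projections of $\Sigma^{-1/2}Y$ onto unit vectors thus have the same law. Its characteristic function is radial, so $\mu$ is elliptical.
\end{proof}

We will use the following observation twice:
\begin{equation}\label{eq:scalar}
\text{if $MC$ is symmetric for all $M\in\Sym$, then $C$ is a multiple of $I$.}
\end{equation}
Indeed, $M=I$ shows that $C$ is symmetric. Then $C$ commutes with every $vv^\top$, so every $v\neq0$ is an eigenvector.

\begin{lemma}\label{lem:homothety}
Let $\rho\in\Pac$, let $P:\RR^n\to\RR^n$ be measurable, and let $\mathcal M\subseteq\Sym_+$. Suppose that for each $M\in\mathcal M$ there is a convex function $\varphi_M$ with $MP=\nabla\varphi_M$ $\rho$-a.e. Assume that
\begin{itemize}
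\item[(a)] $\mathcal M=\Sym_+$, or
\item[(b)] $\mathcal M$ spans $\Sym$ and $\rho$ is connected.
\end{itemize}
Then $P(x)=cx+b$ for $\rho$-a.e.\ $x$, with constants $c\ge0$ and $b\in\RR^n$.
\end{lemma}
\begin{proof}
{\bf Case (a).} Gradients of convex functions are monotone. Using countably many $M$ that are dense in $\Sym_+$, we find a set $Z$ of full measure such that
\[
\langle M(P(x)-P(y)),x-y\rangle\ge0
\]
for all $x,y\in Z$ and all positive semidefinite $M$. The choices $M=vv^\top$ show that $P(x)-P(y)=c(x,y)(x-y)$ with $c(x,y)\ge0$ whenever $x\ne y$. Adding these identities around a nondegenerate triangle shows that $c$ takes one value on its three sides. Given two pairs $(x,x')$ and $(y,y')$, choose $z\in Z$ on no line through two of these points. This is possible because $Z$ has positive Lebesgue measure. Then $c(x,x')=c(x,z)=c(y,z)=c(y,y')$, so $c$ is constant.

{\bf Case (b).} Let $\Omega$ be a connected open subset of the support with $\rho(\Omega)=1$. Sets of full $\rho$-measure are dense in $\Omega$, so each $\varphi_M$ is finite on $\Omega$. For $M,M'\in\mathcal M$, the identity
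\[
M^{-1}\nabla\varphi_M=M'^{-1}\nabla\varphi_{M'}
\]
holds on a dense subset of $\Omega$. The gradient of a convex function is continuous on the set where it exists, so the identity holds Lebesgue-a.e.\ in $\Omega$. After changing $P$ on a $\rho$-null set, we may therefore assume that for each $M\in\mathcal M$ we have $MP=\nabla\varphi_M$ Lebesgue-a.e.\ in $\Omega$.

Let $DP$ be the distributional Jacobian of $P$ on $\Omega$. Then $M\,DP$ is symmetric for all $M\in\mathcal M$, and so for all $M\in\Sym$. By \eqref{eq:scalar}, $DP=cI$ for a scalar distribution $c$. Given $j$, choose $i\ne j$. Then
\[
\partial_jc=\partial_j\partial_iP_i=\partial_i\partial_jP_i=0 .
\]
As $\Omega$ is connected, $c$ is constant and $P(x)=cx+b$. Finally, $c\ge0$ because $cM$ is the Hessian of a convex function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reference}]
{\bf 1 implies 2.} By \eqref{eq:adapted}, $F_\sigma(\HH\star\mu)$ lies in the finite-dimensional subspace of affine maps. Let $\nu\in\Pac$ lie outside $\Aff\star\mu=\Aff\star\sigma$. Then $F_\sigma(\nu)$ is not affine, since an affine map that pushes $\sigma$ to $\nu$ would be invertible. Let $g\ne0$ be the component of $F_\sigma(\nu)$ orthogonal to the affine maps. The functional $\langle g,\cdot\rangle_{L^2(\sigma)}$ vanishes on $F_\sigma(\HH\star\mu)$ and is positive at $F_\sigma(\nu)$.

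\medskip
\noindent{\bf 2 implies 3.} Suppose that $\nu_0,\nu_1\in\HH\star\mu$ are not linked. By Theorem~\ref{thm:segment}, some $\nu_t\in\Pac$ lies outside $\Aff\star\mu$. Its embedding is a convex combination of $F_\sigma(\nu_0)$ and $F_\sigma(\nu_1)$, so no hyperplane strictly separates it from them.

\medskip
\noindent{\bf 3 implies 1.} Shifting a target adds a constant to its optimal map. We may thus assume that $\mu$ is centered and that $\HH=U$. For $A\in U$, write $T_A=F_\sigma(A_\sharp\mu)=\nabla\varphi_A$. Fix $A_0\in U$ and put $T=T_{A_0}$. By assumption $T_A=L_A\circ T$, and $L_A$ is linear because $T_A$ and $T$ have mean zero.

Let $\mathcal E$ be the linear span of the matrices $L_A$. The polynomial map
\[
\mathcal E\to\Sym,\qquad L\mapsto L\,(A_0\Sigma_\mu A_0)\,L^\top
\]
sends $L_A$ to $\Gamma_{\Sigma_\mu}(A)$. Its image is therefore not null, and $\dim\mathcal E\ge\dim\Sym$.

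Choose a basis of $\mathcal E$ among the $L_A$. Since $L_AJ_T=J_{T_A}$ $\sigma$-a.e., there is a set of full measure on which $J_T(x)\in\Sym_+$ and $\mathcal E J_T(x)\subseteq\Sym$. Fix a point $x_0$ of this set and put $H=J_T(x_0)$. Comparing dimensions gives $\mathcal E=\Sym H^{-1}$. By \eqref{eq:scalar}, $J_T(x)=c(x)H$ on the whole set, with $c(x)>0$.

The matrices $M_A=L_AH$ are symmetric and span $\Sym$. They are positive definite, because $c(x)M_A=J_{T_A}(x)$ for $\sigma$-a.e.\ $x$. With $P=H^{-1}T$ and $B=H^{-1}A_0$, we have
\begin{equation}\label{eq:normalform}
T_A=M_AP,\qquad P_\sharp\sigma=B_\sharp\mu,\qquad A_\sharp\mu=(M_AB)_\sharp\mu\qquad(A\in U).
\end{equation}

We claim that $\sigma$ is homothetic to $B_\sharp\mu$. There are three cases.
\begin{itemize}
\item Under (A), the last identity in \eqref{eq:normalform} gives $M_A=\Gamma_{B\Sigma_\mu B^\top}^{-1}(\Gamma_{\Sigma_\mu}(A))$. So the $M_A$ fill $\Sym_+$, and Lemma~\ref{lem:homothety}(a) applies to $\sigma$ and $P$.
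\item If $\sigma$ is connected, Lemma~\ref{lem:homothety}(b) applies to $\sigma$ and $P$.
\item If $\mu$ is connected, so is $\rho=B_\sharp\mu$. Put $Q(y)=\nabla\varphi_{A_0}^*(Hy)$. By Theorem~\ref{thm:brenier}, $Q(P(x))=x=\nabla\varphi_A^*(M_AP(x))$ for $\sigma$-a.e.\ $x$. Hence $Q_\sharp\rho=\sigma$, and $M_AQ=\nabla(\varphi_A^*\circ M_A)$ $\rho$-a.e. Lemma~\ref{lem:homothety}(b) applies to $\rho$ and $Q$.
\end{itemize}
In each case a map $x\mapsto cx+b$ with $c\ge0$ pushes one of $\sigma$ and $B_\sharp\mu$ to the other. Both are absolutely continuous, so $c>0$. This proves the claim.

By \eqref{eq:normalform} and Lemma~\ref{lem:elliptical}, $\mu$ is elliptical or $B_\sharp\mu$ is homothetic to $\mu$. Either way, the claim shows that $\sigma$ is adapted to $\mu$.

\medskip
If $F_\sigma(\HH\star\mu)$ is convex, statement 3 holds by Theorem~\ref{thm:segment}. The last assertion follows from this and \eqref{eq:adapted}.
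\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geodesic}]
Shifting the endpoints of a geodesic only shifts its points. So we may assume that $\mu$ is centered, $h_0(x)=Bx$ and $h(x)=Ax$. The geodesic is \eqref{eq:segment} with $\sigma=\nu_0=B_\sharp\mu$ and $\nu_1=A_\sharp\mu$, and here $T_0=\id$.

Suppose that it contains more than $2n$ affine images of $\mu$. By Theorem~\ref{thm:segment}, $T_1$ is an invertible affine map. Since it is the gradient of a convex function and both measures are centered, $T_1(x)=Mx$ with $M\in\Sym_+$. Thus $A$ lies in the set $U$ of Lemma~\ref{lem:elliptical}. The matrix $B\in\Sym_+$ is not a multiple of $I$ and $\Gamma_{\Sigma_\mu}$ is injective, so $B_\sharp\mu\ne(cI)_\sharp\mu$ for all $c>0$. As $\mu$ is not elliptical, the lemma shows that $U$ is null.

This proves the first assertion, and it shows that neither class is geodesically convex for non-elliptical $\mu$. If $\mu$ is elliptical, the two classes coincide and the optimal maps between their elements are shears. Convex combinations of these maps with the identity are again shears, so the geodesics stay in the class.
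\end{proof}

\section{Two Balls Example}\label{app:sharp}

We carry out the construction announced in Example~\ref{ex:sharp} for $n\ge2$. Put $K=9n$, $D=\diag(K^2,K^4,\dots,K^{2n})$ and $\mathbf 1=(1,\dots,1)^\top$. For $t\in[0,1]$, define
\[
H_t=(1-t)I+tD,\qquad p_t=-(1-t)\mathbf 1+tD\mathbf 1,\qquad u_t=H_t^{-1}p_t .
\]
The vectors $p_0$ and $p_1$ are linearly independent, so some $a\in\RR^n$ satisfies $\langle a,p_0\rangle=\langle a,p_1\rangle=1$. Let $\varepsilon>0$ be small. For $u\in\RR^n$, write $\rho_u$ for the average of the uniform probability measures on the balls of radius $\varepsilon$ centered at $u$ and $-u$. We take $\sigma=\rho_a$ and
\[
T_t(\pm a+w)=\pm p_t+H_tw\qquad(|w|<\varepsilon).
\]
These maps depend affinely on $t$, and $(T_t)_\sharp\sigma=(H_t)_\sharp\rho_{u_t}$.

\medskip
\noindent{\bf The maps are optimal.} On the two balls, $T_t$ is the gradient of
\[
\varphi_t(\pm a+w)=\pm\langle p_t,w\rangle+\tfrac12\langle H_tw,w\rangle .
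\]
This function is convex on each ball and is $O(\varepsilon)$, uniformly in $t$. Since $\langle a,p_t\rangle=1$, its tangent plane at a point of one ball takes the value $-2+O(\varepsilon)$ on the other ball. For small $\varepsilon$, the supremum of all these tangent planes is therefore a convex function on $\RR^n$ that agrees with $\varphi_t$ on both balls.

\medskip
\noindent{\bf The segment meets one affine class $2n$ times.} With $r=t/(1-t)$, we have
\[
(u_t)_i=\frac{rK^{2i}-1}{rK^{2i}+1},\qquad
|u_t|^2=n-\sum_{i=1}^n\frac{4rK^{2i}}{(1+rK^{2i})^2}.
\]
Take $r=K^{-j}$ for $j=1,\dots,2n+1$. If $j$ is even, one term of the sum equals $1$, so $|u_t|^2\le n-1$. If $j$ is odd, every term is at most $4/K$, so $|u_t|^2\ge n-\frac49$. Hence $|u_t|^2=n-\frac12$ at $2n$ times $t_1<\dots<t_{2n}$. The measures $\rho_{u_{t_k}}$ are rotated copies of $\mu=\rho_{u_{t_1}}$, so every $(T_{t_k})_\sharp\sigma$ belongs to $\Aff\star\mu$.

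\medskip
\noindent{\bf The endpoints are not linked.} Suppose that $T_{t'}=L\circ T_t$ with $L$ affine. Then $L$ is linear, because both maps have mean zero. Comparing Jacobians gives $L=H_{t'}H_t^{-1}$, and comparing the values at $a$ gives $u_{t'}=u_t$. The coordinates of $u_t$ are strictly increasing in $t$, so $t'=t$.

The segment from $T_{t_1}$ to $T_{t_{2n}}$ thus falls under the second case of Theorem~\ref{thm:segment} and attains its bound.

\end{document}
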